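# Efficient Learning with Similarity Functions under Margin Violations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan, Blum and Srebro proved that an $(\epsilon,\gamma)$-good similarity function yields an explicit feature space containing a separator with error close to $\epsilon$ at margin $\gamma/2$. Their theorem does not say how to find a comparable classifier quickly. The best published algorithms reach error roughly $\epsilon/\gamma$ in polynomial time, and error close to $\epsilon$ in time $\exp(\tilde O(1/\gamma))$.

We improve both exponents for every kernel, and for every indefinite or asymmetric similarity function of bounded factorization norm. Error $O(\epsilon/\gamma^{2/3})+\delta$ is achievable in polynomial time, and error $\epsilon+\delta$ in time $\exp(\tilde O(\gamma^{-2/3}))$. The second bound matches a statistical query lower bound. For arbitrary similarity functions, we lower the exponent in the published running time for every approximation ratio $\gamma^{-a}$ with $1/3<a<1$.

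## 1 Introduction

A measure of similarity between objects is often easier to supply than a set of features. Balcan, Blum and Srebro [2] identified a condition under which such a measure suffices for learning. All but an $\epsilon$ fraction of the examples should be more similar to their own class than to the other class, by a gap $\gamma$, under some bounded weighting. Their main theorem shows that the similarities to a few random landmarks then give a representation with a low-error, large-margin separator.

As they observe, minimizing errors in this representation is NP-hard. They therefore also study a hinge-loss condition, as do later extensions of the framework [3, 21]. But a single margin violation can cost about $1/\gamma$ in hinge loss, so under the original condition this route guarantees only error $O(\epsilon/\gamma)$.

One can instead apply a general algorithm for large-margin halfspaces. Say that an algorithm has *ratio* $\alpha$ if it attains error $O(\alpha\epsilon)+\delta$. The best published bounds we know of are:

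- ratio $1/(\gamma\sqrt{\log(1/\gamma)})$ in polynomial time [23, 6];
- ratio $\alpha$ in time $\exp(\tilde O(1/(\alpha\gamma)))$ ([6]; see also [12]);
- error $\epsilon+\delta$ in time $\exp(\tilde O(1/\gamma))$ [25].

On general margin problems, efficient learners based on a fixed kernel can improve the first bound by at most polylogarithmic factors [11]. Our algorithms instead adapt the representation to the data.

**Our Results:** We introduce a parameter $\Gamma$ that combines the margin with the spectral decay of the similarity function. It is $O(1/\gamma)$ for every similarity function and $O(\gamma^{-2/3})$ for every kernel. We obtain ratio $\Gamma$ in polynomial time (Theorem 1) and error $\epsilon+\delta$ in time $\exp(\tilde O(\Gamma))$ (Theorem 2). Theorem 3 improves the tradeoff of [6] under exactly the hypothesis of [2].

| Similarity function | Goal | Previously | Here |
|---|---|---|---|
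| Kernel, or bounded factorization norm | Ratio in polynomial time | $\gamma^{-1}/\sqrt{\log(1/\gamma)}$ | $\gamma^{-2/3}$ |
| Kernel, or bounded factorization norm | Time for error $\epsilon+\delta$ | $\exp(\tilde O(\gamma^{-1}))$ | $\exp(\tilde O(\gamma^{-2/3}))$ |
| Arbitrary | Time for ratio $\gamma^{-1/2}$ | $\exp(\tilde O(\gamma^{-1/2}))$ | $\exp(\tilde O(\gamma^{-2/5}))$ |

Theorems 1 and 2 give no improvement when there is no spectral decay. Section 5 shows that, for the task of Theorem 2, no statistical query algorithm can avoid this limitation.

## 2 Background and Notation

A learning problem is a distribution $P$ on $X\times\{-1,1\}$. A similarity function is any map $K:X\times X\to[-1,1]$, and a kernel is one that is symmetric and positive semidefinite. Throughout, $\gamma,\delta\in(0,1/2]$, the notation $\tilde O$ hides powers of $\log(1/(\gamma\delta))$, and $[t]_+=\max(t,0)$. Running times include drawing examples and evaluating $K$. We use exact real arithmetic and linear algebra. All learning guarantees hold with probability at least $1-\delta$.

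**Definition 1 ([2, Definition 8]).** *$K$ is **$(\epsilon,\gamma)$-good** for $P$ if there is a function $w:X\to[0,1]$ such that, with probability at least $1-\epsilon$ over $(x,y)\sim P$,*
$$y\,\mathbf E_{(x',y')\sim P}[y'w(x')K(x,x')]\ge\gamma .$$

For landmarks $S=(\tilde x_1,\dots,\tilde x_d)$, let $\phi^S(x)=(K(x,\tilde x_i))_{i\le d}/\sqrt d$. This vector lies in the unit ball. We use three published results.

**Fact 1 ([2, Theorem 3]).** *Let $K$ be $(\epsilon,\gamma)$-good, and draw $d=O(\gamma^{-2}\log(1/\delta_0))$ landmarks from $P$. With probability at least $1-\delta_0$, some $\beta$ with $\|\beta\|\le1$ satisfies $\Pr[y\langle\beta,\phi^S(x)\rangle<\gamma/2]\le\epsilon+\delta_0$.*

We fix such a $\beta$, which the learner does not know, and write $z=\phi^S(x)$ and $A(z)=\langle\beta,z\rangle$. An example is a *violation* if $yA(z)<\gamma/2$.

**Fact 2 ([25]).** *For any distribution of labeled points in the unit ball of $\mathbb R^d$ and any $\mu\in(0,1/2]$, a classifier with error at most $\min_{\|v\|\le1}\Pr[y\langle v,z\rangle<\mu]+\delta$ can be learned in time $\mathrm{poly}(d)\exp(O(\mu^{-1}\log^2(1/(\mu\delta))))$.*

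A *circuit* has real inputs and constants, arithmetic gates, and comparison gates with outputs in $\{0,1\}$.

**Fact 3 ([17]).** *The classifiers computed by circuits of size at most $t$ have VC dimension $\mathrm{poly}(t)$.*

The bound in [17] is for a fixed circuit with variable constants. There are only $2^{O(t\log t)}$ circuit shapes, so it extends to their union.

## 3 Sufficient Conditions for Efficient Learning

### 3.1 A Simple Sufficient Condition

It is enough to beat random guessing whenever violations are rare.

**Definition 2.** *A **weak learner with tolerance $\eta$ and cost $M\ge d$** receives a finitely supported distribution $Q$ on $\phi^S(X)\times\{-1,1\}$. In time polynomial in $M$ and the support size, it outputs a circuit $h$ of size at most $M$ that maps the unit ball to $[-1,1]$. Whenever violations have $Q$-probability at most $\eta$, it achieves $\mathbf E_Q[yh(z)]\ge1/M$ with probability at least $1/M$.*

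**Lemma 1.** *Let $K$ be $(\epsilon,\gamma)$-good, and choose the landmarks with $\delta_0=\eta\delta/8$. Given a weak learner with tolerance $\eta$ and cost $M$, one can learn to error $\epsilon/\eta+\delta$ in time $\mathrm{poly}(M,1/\eta,1/\delta)$.*

*Proof.* This is agnostic boosting [4, 19]. Appendix A proves the form used here. □

### 3.2 Main Condition

**Definition 3.** *Let $k\ge1$ be an integer and $r\in[\gamma,1]$. We call $K$ **$(k,r)$-compressible** if, for all lists $x_1,\dots,x_n$ and $x'_1,\dots,x'_d$ in $X$, with repetitions allowed, some matrix $B$ of rank at most $k$ satisfies*
$$\frac1{nd}\sum_{i,j}\bigl(K(x_i,x'_j)-B_{ij}\bigr)^2\le r^2 .$$
*We then write $\Gamma=k+r/\gamma$.*

Every similarity function is $(1,1)$-compressible. Many are much more compressible. Say that $K$ has *factorization norm at most $\kappa$* if $K(x,x')=\langle\psi(x),\psi'(x')\rangle$ for maps into a Hilbert space with $\sup\|\psi\|\cdot\sup\|\psi'\|\le\kappa$.

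Kernels have factorization norm at most 1, and the norm is subadditive and submultiplicative. For example, suppose each document has one author and one topic. The similarity "same author or same topic" is indefinite. It equals $K_1+K_2-K_1K_2$ for two equality kernels, so its norm is at most 3.

**Lemma 2.** *If $K$ has factorization norm at most $\kappa$, where $\kappa\ge1$, then one can take $\Gamma=O((\kappa/\gamma)^{2/3})$.*

*Proof.* The matrix $(K(x_i,x'_j)/\sqrt{nd})$ is a product of two matrices whose Frobenius norms multiply to at most $\kappa$. Its singular values $\sigma_1\ge\sigma_2\ge\cdots$ therefore sum to at most $\kappa$, and
$$\sum_{i>k}\sigma_i^2\le\kappa\sigma_{k+1}\le\kappa^2/k.$$
Take $k=\lceil(\kappa/\gamma)^{2/3}\rceil$, and let $r$ be the point of $[\gamma,1]$ nearest to $\kappa/\sqrt k$. □

We use compressibility through the following consequence. For any finitely supported distribution on $\phi^S(X)$, the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\mathbf E[zz^\top]$ satisfy
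$$\sum_{i>k}\lambda_i\le r^2. \tag{3.1}$$
For rational probabilities this is Definition 3 with repeated rows. The general case follows by continuity.

We now follow the landmark map with a second explicit map. It preserves the sign of every linear score, while limiting how far the largest score can exceed the average. It is a ridge-regularized relative of Forster's transform [15] and Tyler's iteration [26]. Related preprocessing has been used for noisy halfspaces [7, 14], and the trace in the proof is the effective dimension of ridge regression [1].

**Lemma 3.** *Let $K$ be $(k,r)$-compressible and let $Q$ be finitely supported on $\phi^S(X)$. In polynomial time, and without labels, one can compute a positive definite matrix $G$ and a function $\omega(z)\in\{1,\frac12,\frac14,\dots\}$ with the following properties. Write $\tilde z=\omega(z)G^{-1/2}z$ and $\tilde\beta=G^{1/2}\beta$, so that $\langle\tilde\beta,\tilde z\rangle=\omega(z)A(z)$. Then $\|\tilde z\|\le1$ for every $z$ in the unit ball, $Q(\omega=1)\ge3/4$, and*
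$$\|\tilde\beta\|\le64k\,\mathbf E_Q|\omega A|+8r. \tag{3.2}$$

*Proof.* Put $m=32k$ and $\mu=32r^2$. For $G\succeq\mu I$, let $\omega_G(z)$ be the largest $\omega\in\{1,\frac12,\dots\}$ with $\omega^2z^\top G^{-1}z\le1$. Define
$$G_0=\mu I+m\,\mathbf E[zz^\top],\qquad G_{j+1}=\mu I+m\,\mathbf E[\omega_{G_j}(z)^2zz^\top].$$
We have $G_1\preceq G_0$, and $G\preceq G'$ implies $\omega_G\le\omega_{G'}$. By induction the sequence is decreasing.

Stop at the first $j$ with $G_j\preceq2G_{j+1}$, and take $G=G_j$ and $\omega=\omega_G$. Each earlier step at least halves the determinant, so $j\le d\log_2(1+m/\mu)$. The bound $\|\tilde z\|\le1$ holds by construction.

Using $G_{j+1}\preceq G\preceq G_0$ and (3.1),
$$\mathbf E\|\tilde z\|^2=\frac{\operatorname{tr}\bigl(G^{-1}(G_{j+1}-\mu I)\bigr)}m\le\frac{\operatorname{tr}(I-\mu G_0^{-1})}m=\sum_i\frac{\lambda_i}{m\lambda_i+\mu}\le\frac km+\frac{r^2}\mu=\frac1{16}.$$
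If $\omega(z)<1$, then $\|\tilde z\|^2>1/4$ by maximality. Hence $Q(\omega<1)\le1/4$.

Finally, $|\omega A|\le\|\tilde\beta\|$ everywhere, so
$$\|\tilde\beta\|^2\le2\beta^\top G_{j+1}\beta\le2\mu+2m\,\mathbf E(\omega A)^2\le2\mu+2m\|\tilde\beta\|\,\mathbf E|\omega A|.$$
Solving this quadratic inequality gives (3.2). □

**Theorem 1 (Main, Polynomial Time).** *If $K$ is $(\epsilon,\gamma)$-good and $(k,r)$-compressible, one can learn to error $256\,\Gamma\epsilon+\delta$ in time $\mathrm{poly}(k,1/\gamma,1/\delta)$. In particular, for factorization norm at most $\kappa$, where $\kappa\ge1$, the error is $O((\kappa/\gamma)^{2/3}\epsilon)+\delta$.*

*Proof.* We give a weak learner with tolerance $\eta=1/(256\Gamma)$. Apply Lemma 3 to $Q$ and put $a=\mathbf E|\omega A|$. At least half of the examples have $\omega=1$ and are not violations, so $a\ge\gamma/4$. By (3.2),
$$\|\tilde\beta\|\le(64k+32r/\gamma)\,a\le64\Gamma a.$$
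The score $y\omega A$ is negative with probability at most $\eta$, and its magnitude never exceeds $\|\tilde\beta\|$. Therefore
$$\|\mathbf E[y\tilde z]\|\ge\frac{\mathbf E[y\omega A]}{\|\tilde\beta\|}\ge\frac a{\|\tilde\beta\|}-2\eta\ge\frac1{128\Gamma}.$$
Output $h(z)=\langle v,\tilde z\rangle$, where $v$ is the unit vector in the direction of $\mathbf E[y\tilde z]$. Since $z^\top G^{-1}z\le1/(32\gamma^2)$, the function $\omega$ takes $O(\log(1/\gamma))$ values, and $h$ has a circuit of polynomial size. Lemma 1 completes the proof. □

The same parameter controls the time needed to attain the full accuracy promised by Fact 1.

**Theorem 2 (Main, Optimal Error).** *If $K$ is $(\epsilon,\gamma)$-good and $(k,r)$-compressible, one can learn to error $\epsilon+\delta$ in time $\exp\bigl(O(\Gamma\log^2(1/(\gamma\delta)))\bigr)$.*

*Proof.* It suffices to obtain error $\epsilon+O(\delta)$ with probability $1-O(\delta)$. Apply Fact 1 with $\delta_0=\delta$, and draw $n=\mathrm{poly}(d/\delta)$ further points.

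By (3.1) and Markov's inequality, three quarters of these points lie within distance $2r$ of their top $k$-dimensional eigenspace. Repeat on the remaining points and add the resulting subspaces. This gives a subspace $Y$ of dimension $O(k\log n)$ within distance $2r$ of the whole sample. The condition $\operatorname{dist}(z,Y)>2r$ is a quadratic inequality, and such inequalities have VC dimension $O(d^2)$. Thus, with probability $1-\delta$, it holds on at most a $\delta$ fraction of $P$.

Let $\Pi$ be the projection onto $Y$. Enumerate a $(\gamma/4)$-net of the unit ball of $Y$, of size $(1/\gamma)^{O(k\log n)}$. For each $v$ in the net, define
$$\xi_v(z)=\frac1{4r}\bigl(z-\Pi z,\ \operatorname{clip}\langle v,z\rangle\bigr),$$
where clipping is to $[-3r,3r]$. If $\operatorname{dist}(z,Y)>2r$, set $\xi_v(z)=0$ instead. Then $\|\xi_v(z)\|\le1$.

Consider a $v$ within $\gamma/4$ of $\Pi\beta$, and a non-violation within $2r$ of $Y$. The number $t=\langle\beta,z-\Pi z\rangle$ satisfies $|t|\le2r$ and $y(t+\langle v,z\rangle)\ge\gamma/4$. If clipping occurs, then necessarily $y\langle v,z\rangle>3r$, and so $y(t+\operatorname{clip}\langle v,z\rangle)\ge r\ge\gamma/4$. In either case $(\beta,1)/\sqrt2$ has margin at least $\gamma/(23r)$ on $\xi_v(z)$.

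Run Fact 2 with this margin for every $v$, and select the best classifier on a fresh sample. □

### 3.3 Extensions

**Unknown Parameters:** Neither algorithm uses a factorization of $K$ or the value of $\epsilon$. In Theorem 1, $k$ and $r$ need not be known either. Trying every $k\le1/\gamma$ and every dyadic $r$, and then validating, loses only a constant factor.

**Probabilistic Labels:** No proof assumes that $y$ is determined by $x$. Fact 1 also holds when the weights depend on the label [2, Section 5], so our algorithms apply to that definition as well.

## 4 Arbitrary Similarity Functions

We now assume only Definition 1.

**Theorem 3 (Faster Approximation).** *Let $K$ be $(\epsilon,\gamma)$-good and let $\gamma^{-1/3}\le\alpha\le1/\gamma$. Put*
$$\Lambda=\frac1{\alpha\gamma},\qquad T=\max\bigl\{\Lambda^{2/3},\ \Lambda^{6/5}\alpha^{-2/5}\bigr\}.$$
*One can learn to error $O(\alpha\epsilon)+\delta$ in time $\mathrm{poly}(1/\delta)\exp(O(T\log^4(1/\gamma)))$.*

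For $\alpha=\gamma^{-a}$, the exponent $1-a$ of [6] becomes $\max\{2(1-a)/3,\ (6-8a)/5\}$. This is strictly smaller for $1/3<a<1$. The proof uses only the conclusion of Fact 1, so it applies to all large-margin halfspaces.

Averaging fails when a few misclassified points have large scores. We will suppress those points with a low-degree polynomial in nonlinear features of new landmarks. The tool is the following lemma, proved in Appendix B. It is the polynomial counterpart of amplitude estimation [10]. Our dyadic use of it follows quantum mean estimation [24], though our algorithm is classical.

**Lemma 4.** *Let $U,W\subseteq[0,1]^L$ be finite and let $\Delta,\zeta\in(0,1/2)$. Suppose every $u\in U$ and $w\in W$ satisfy $\max_\ell|\sqrt{u_\ell}-\sqrt{w_\ell}|>\Delta$. Then some polynomial $\Phi:[0,1]^L\to[0,1]$ is at least $1-\zeta$ on $U$ and at most $\zeta$ on $W$. Its degree is at most $D=O(L\Delta^{-1}\log(L/(\zeta\Delta)))$, and the absolute values of its coefficients sum to $e^{O(D)}$.*

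To prove Theorem 3 we construct a weak learner with tolerance $\eta=10^{-4}/\alpha$. Expectations below are over its input $Q$. Set
$$s=T^{-1/2},\qquad\rho=\alpha\gamma=1/\Lambda,\qquad\zeta=\eta\gamma^2.$$
The range of $\alpha$ gives $1\le\Lambda\le\alpha^2$. Hence $1\le T\le\Lambda$ and $s\le\Lambda^{-3/5}\alpha^{1/5}\le\alpha/\Lambda$, so
$$\gamma\le s/\alpha\le\rho. \tag{4.1}$$

### 4.1 Removing the Largest Scores

We first guess a sparse approximation to $\beta$, in the spirit of [5, 12]. Start with $v=0$. While $Q(|\langle\beta-v,z\rangle|>s)>\zeta$, choose such a point $z$ and add $s\,\operatorname{sgn}(\langle\beta-v,z\rangle)z$ to $v$. Each step decreases $\|\beta-v\|^2$ by at least $s^2$, so there are at most $T$ steps.

The learner guesses the number of steps and the signs, and draws the points from $Q$. It completes a valid run with probability at least $(\zeta/2)^T/(T+1)$. Assume that it does.

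Let $R=\{z:|\langle v,z\rangle|\le2s\}$. Outside $R$, the sign of $\langle v,z\rangle$ equals $y$, except on mass $\eta+\zeta$. If $Q(R)\le0.9$, output that sign outside $R$ and zero inside. Its correlation with $y$ is at least $0.1-4\eta$.

Otherwise, replace $z$ by zero whenever $z\notin R$, both in $Q$ and as the first step of the output circuit. Now:

- $|A|\le3s$ except on mass $\zeta$;
- the event $N=\{yA<0\}$ has probability at most $\eta$;
- $yA\ge\gamma/2$ with probability at least $0.8$.

If $\|\mathbf E[yz]\|\ge\gamma$, output the corresponding linear function. In the remaining case, (4.1) gives
$$\mathbf E|A|\le\gamma+6s\eta+2\zeta\le\frac{2s}\alpha,\qquad \mathbf EA^2\le3s\,\mathbf E|A|+\zeta\le\frac{7s^2}\alpha. \tag{4.2}$$

### 4.2 Writing the Score as an Average over Landmarks

Let $\Sigma=\mathbf E[zz^\top]$, with pseudoinverse $\Sigma^+$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $s\gamma$. The learner can compute the symmetric functions
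$$H_1(z,b)=z^\top\Sigma^+\Pi b,\qquad H_2(z,b)=z^\top(I-\Pi)b.$$
Here $b$ is a new landmark drawn from $Q$. With $c_1=A$, we have $\mathbf E_b[c_1(b)H_1(z,b)]=\langle\beta,\Pi z\rangle$.

To represent the rest of the score, let $u$ minimize
$$\|u\|^2+\frac1{\alpha\gamma^2}\,\mathbf E\bigl[|e(z)|-\rho\bigr]_+^2,\qquad\text{where } e(z)=\langle\beta-u,(I-\Pi)z\rangle.$$
Put $c_2=\operatorname{sgn}(e)[|e|-\rho]_+/(\alpha\gamma^2)$. These objects are used only in the analysis. Stationarity gives $u=\mathbf E_b[c_2(b)(I-\Pi)b]$, and therefore
$$\rho\,\mathbf E|c_2|+\alpha\gamma^2\,\mathbf Ec_2^2=\mathbf E[c_2e]=\langle\beta-u,u\rangle\le\tfrac14. \tag{4.3}$$
In particular $\langle\beta-u,u\rangle\ge0$, so $\|\beta-u\|\le1$. It follows that $|e|\le1$ and $\mathbf Ee^2\le s\gamma\le\rho^2$. Since $|e|\le\rho+\alpha\gamma^2|c_2|$, Cauchy–Schwarz and (4.3) give
$$\mathbf E[|e|\mathbf 1_N]\le\eta\rho+\sqrt{\eta\alpha\gamma^2}\le0.011\gamma. \tag{4.4}$$

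Define $f=A-e$. Then
$$f(z)=\sum_{i=1}^2\mathbf E_b[c_i(b)H_i(z,b)],\qquad\mathbf E|f|\le3\rho.$$
By (4.2), (4.3) and the choice of $\Pi$, we have the following upper bounds. The last column holds for every $z$ in the unit ball.

| $i$ | $\mathbf E\lvert c_i\rvert$ | $\mathbf Ec_i^2$ | $\mathbf E_bH_i(z,b)^2$ |
|---|---|---|---|
| 1 | $a_1:=2s/\alpha$ | $7s^2/\alpha$ | $1/(s\gamma)$ |
| 2 | $a_2:=1/(\alpha\gamma)$ | $1/(\alpha\gamma^2)$ | $s\gamma$ |

Consequently, for both $i$ and every such $z$,
$$\mathbf E_b|c_i(b)H_i(z,b)|\le B:=3\sqrt{s\Lambda},\qquad a_i^2\,\mathbf E_bH_i(z,b)^2\le V:=\frac{4s\Lambda}\alpha. \tag{4.5}$$
The two terms in the definition of $T$ were chosen so that
$$B/\rho\le3T^2,\qquad\sqrt V/\rho\le2T. \tag{4.6}$$

### 4.3 Suppressing the Remaining Large Scores

Both $|c_i|$ and $|H_i|$ are at most $\gamma^{-2}$. Let $t$ range over $2\gamma^2,4\gamma^2,\dots$, up to the first value that is at least $\gamma^{-2}$. There are $L=O(\log(1/\gamma))$ indices $\ell=(i,t,\sigma,\sigma')$ with $\sigma,\sigma'\in\{-1,1\}$. For each, define
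$$g_\ell(z,b)=\frac{|H_i(z,b)|}t\,\mathbf 1\bigl[t/2<\sigma'H_i(z,b)\le t\bigr],\qquad m_\ell(z)=t\,\mathbf E_b\bigl[[\sigma c_i(b)]_+\,g_\ell(z,b)\bigr].$$
For each $i$, the pairs with $|H_i|\le\gamma^2$ contribute at most $a_i\gamma^2\le\rho$ to $f$. Hence
$$\Bigl|f(z)-\sum_\ell\sigma\sigma'm_\ell(z)\Bigr|\le2\rho. \tag{4.7}$$

Put $B_\ell=\min(a_it,B)$ and $p_\ell=m_\ell/B_\ell$, so that $p_\ell\in[0,1]$. Since $tg_\ell\le2H_i^2/t$ and $H_i$ is symmetric, (4.5) gives $\mathbf Em_\ell\le2V/(a_it)$. Thus $\mathbf E[B_\ell m_\ell]\le2V$.

Within the support of $Q$, let
$$U=\Bigl\{z:|f(z)|\le30\rho,\ \sum_\ell B_\ell m_\ell(z)\le20LV\Bigr\},\qquad W=\{z:|f(z)|\ge35\rho\}.$$
Markov's inequality gives $Q(U)\ge0.8$.

Take $z\in U$ and $z'\in W$, and let $\Delta=1/(40LT)$. By (4.7), $\sum_\ell|m_\ell(z)-m_\ell(z')|\ge\rho$. Suppose that $|\sqrt{p_\ell(z)}-\sqrt{p_\ell(z')}|\le\Delta$ for every $\ell$. Then Cauchy–Schwarz and (4.6) give
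$$\sum_\ell|m_\ell(z)-m_\ell(z')|\le\sum_\ell\Bigl(2\Delta\sqrt{B_\ell m_\ell(z)}+\Delta^2B\Bigr)\le9\Delta L\sqrt V+L\Delta^2B<\rho,$$
a contradiction.

Lemma 4 therefore applies to the images of $U$ and $W$ under $p=(p_\ell)$. It provides a polynomial $\Phi$ with $D=O(T\log^3(1/\gamma))$.

At least $0.6$ of the mass lies in $U$ and has $yA\ge\gamma/2$. On $N\cap W$ we have $|A|\Phi\le\zeta$, and on $N\setminus W$ we have $|A|\Phi\le35\rho+|e|$. Elsewhere $yA\Phi\ge0$. By (4.4),
$$\mathbf E[yA(z)\Phi(p(z))]\ge0.15\gamma-\zeta-35\eta\rho-0.011\gamma\ge\gamma/10. \tag{4.8}$$

### 4.4 Proof of Theorem 3

Expand $A$ in coordinates and $\Phi$ in monomials. By (4.8), there are a coordinate $j$ and indices $\ell_1,\dots,\ell_q$, with $q\le D$, such that
$$\bigl|\mathbf E[y\,z_j\,p_{\ell_1}(z)\cdots p_{\ell_q}(z)]\bigr|\ge\gamma e^{-O(D)}/\sqrt d.$$
Each $p_\ell(z)$ equals $\mathbf E_b[w_\ell(b)g_\ell(z,b)]$, where $w_\ell=t[\sigma c_i]_+/B_\ell\in[0,\gamma^{-4}]$. So for independent $b_1,\dots,b_q\sim Q$, the function
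$$h(z)=z_j\,g_{\ell_1}(z,b_1)\cdots g_{\ell_q}(z,b_q)$$
has expected absolute correlation with $y$ at least $\tau=\gamma^{O(D)}/\sqrt d$. Since $|h|\le1$, its absolute correlation is at least $\tau/2$ with probability at least $\tau/2$.

The functions $g_\ell$ can be computed without knowing $\beta$. The learner draws the landmarks and guesses $j$, the indices, and an overall sign. The guess is right with probability at least $1/(2d(L+1)^D)$. Including the guess of Section 4.1, this is a weak learner of cost $\mathrm{poly}(d)\exp(O(T\log^4(1/\gamma)))$. Apply Lemma 1. □

## 5 Tightness

Theorem 2 has exponent $\min\{1/\gamma,(\kappa/\gamma)^{2/3}\}$, up to logarithms. We show that statistical query algorithms cannot do better. Such an algorithm sees $P$ only through expectations of $[-1,1]$-valued functions, each reported within a tolerance $\tau$.

**Theorem 4 (Tightness, Optimal Error).** *Let $n\ge3$ and $1\le\kappa\le\sqrt n$. Put $\gamma=\kappa/(6n^{3/2})$, $\delta=1/(16\sqrt n)$ and $\epsilon=1/4-2\delta$. There is a similarity function of factorization norm at most $\kappa$, which is a kernel when $\kappa=1$, and a family of problems for which it is $(\epsilon,\gamma)$-good, with the following property. Any algorithm that attains error $\epsilon+\delta$ on each problem with probability $1/2$, using $q$ queries of tolerance $\tau$, has*
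$$q/\tau^2\ge2^{n-2}-16n.$$

Here $n=(\kappa/(6\gamma))^{2/3}$, which equals $1/(6\gamma)$ when $\kappa=\sqrt n$. For Theorem 1 we prove only a reduction.

**Theorem 5 (Polynomial Time).** *Suppose ratio $\gamma^{-p}$ is achievable in polynomial time for all $(\epsilon,\gamma)$-good similarity functions that are kernels. Then halfspaces with margin $1/n$ in the unit ball of $\mathbb R^n$ can be learned in polynomial time with ratio $(n^3\log n)^{p/2}$.*

Any $p<2/3$ would give ratio $n^{1-\Omega(1)}$ for that problem. The published methods, whether based on dimension [22] or on margin [23, 6], give $n$ up to logarithmic factors.

### 5.1 The Construction

Let $\mathcal D$ be a distribution of labeled points $z$ in the unit ball of $\mathbb R^n$, with $\|z\|_\infty\le1/\kappa$. Suppose $v\in[-1,1]^n$ satisfies $\Pr[y\langle v,z\rangle<t]\le\epsilon_0$. Let $P$ be the equal mixture of $\mathcal D$ and the uniform distribution on $2n$ new points $(i,b)\in[n]\times\{-1,1\}$, where $(i,b)$ has label $b$.

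Set $\phi(z)=(z,0)$ and $\phi(i,b)=(\mathbf e_i,b)/\sqrt2$, and let $K$ be the associated kernel. If $\kappa>1$, multiply the rows indexed by the original points by $\kappa$, and set the columns indexed by them to zero. The result takes values in $[-1,1]$ and has factorization norm at most $\kappa$.

Choose weights $w(z)=0$ and $w(i,b)=(1+bv_i)/2$. Then
$$\mathbf E[y'w(x')\phi(x')]=\frac{(v,n)}{4\sqrt2\,n}.$$
An original point has margin $\kappa y\langle v,z\rangle/(4\sqrt2\,n)$, and a new point has margin at least $(n-1)/(8n)$. Thus
$$K\text{ is }\bigl(\epsilon_0/2,\ \min\{\kappa t/(6n),1/16\}\bigr)\text{-good for }P. \tag{5.1}$$

### 5.2 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* We use the correlation between majority and parity, as in [20], and the counting argument of [8]. Let $x$ be uniform on $\{-1,1\}^n$ and $z=x/\sqrt n$. For a set $I$ of odd size $m$, the parity $\chi_I$ and the majority on $I$ have absolute correlation
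$$2^{1-m}\binom{m-1}{(m-1)/2}\ge\frac1{2\sqrt n}.$$
Label $x$ by $\pm\chi_I(x)$, with the sign that makes this correlation positive. Applying (5.1) with $v=\mathbf 1_I$ and $t=1/\sqrt n$ shows that $K$ is $(\epsilon,\gamma)$-good.

Answer each query as if the labels on the cube were uniformly random. By Parseval's identity, each answer is invalid for at most $1/\tau^2$ sets $I$. A classifier with error $\epsilon+\delta$ has a Fourier coefficient of magnitude at least $1/(4\sqrt n)$ at $I$, which can hold for at most $16n$ sets. There are $2^{n-1}$ odd sets, so the success probability for a random $I$ is at most $(q/\tau^2+16n)/2^{n-1}$. □

*Proof of Theorem 5.* Rotate the data randomly. With probability at least $1/2$, the best unit separator has all coordinates $O(\sqrt{(\log n)/n})$. Rescale it into $[-1,1]^n$ and apply (5.1) with $\kappa=1$ and $t=\Omega(1/\sqrt{n\log n})$. This gives $\gamma=\Omega((n^3\log n)^{-1/2})$. A classifier's error on $\mathcal D$ is at most twice its error on $P$. Repetition and validation raise the confidence. □

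**Note:** The problems in Theorem 4 can be solved by Gaussian elimination, which is not a statistical query algorithm. If each label on the cube is flipped with probability $1/10$, the argument changes only in constants, and $I$ can be recovered from the learned classifier by [18]. Any algorithm for kernels running in time $\mathrm{poly}(1/\delta)\exp(\gamma^{-2/3+c})$ would therefore learn noisy parities in time $2^{n^{1-\Omega(1)}}$, far below the $2^{O(n/\log n)}$ of [9].

## 6 Conclusions

The landmark representation of [2] has more structure than its margin records. For kernels, and for indefinite functions of bounded factorization norm, this structure replaces $1/\gamma$ by $\gamma^{-2/3}$ in both the polynomial-time approximation ratio and the exponent needed for optimal error. For arbitrary similarity functions our improvement concerns subexponential running times. We leave open whether ratio $\gamma^{-1+c}$ can be achieved in polynomial time for all of them.

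**Related Work:** Goel and Klivans [16] assume eigenvalue decay in order to learn neural networks efficiently. Here the decay we need holds automatically for every bounded kernel. Diakonikolas, Kane and Ren [13] combine guessed examples with polynomial approximation to speed up agnostic learning of disjunctions. Theorem 3 follows the same broad division of work.

## A From Weak Learners to Accurate Classifiers

*Proof of Lemma 1.* Draw a sample of size $\mathrm{poly}(M,1/\eta,1/\delta)$, and write $\hat{\mathbf E}$ for averages over it. By Fact 1 and Hoeffding's inequality, its violation rate is at most $\epsilon+\eta\delta/4$, except with probability $\delta/4$.

Let $m(t)=\min\{1,[1-t]_+\}$, $\Psi(t)=\int_t^\infty m$, and $\nu=\delta/(2M)$. Start with $F=0$ and repeat the following steps.

1. Compute $\bar m=\hat{\mathbf E}\,m(yF(z))$. Stop if $\bar m\le\delta/2$.
2. Let $Q$ weight the sample in proportion to $m(yF(z))$. Run the weak learner $O(M\log(M/\delta))$ times.
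3. If some output $h$ has $\mathbf E_Q[yh]\ge1/M$, replace $F$ by $F+\nu h$. Otherwise stop.

Since $\Psi'=-m$ is 1-Lipschitz, each update decreases $\hat{\mathbf E}\,\Psi(yF)$ by at least $\nu\bar m/M-\nu^2/2\ge\nu^2/2$. This potential starts at $1/2$ and is nonnegative, so there are at most $\nu^{-2}$ updates.

Except with probability $\delta/4$, Step 3 makes an update in every round where $Q$ has violation rate at most $\eta$. At termination, therefore, either $\bar m\le\delta/2$ or $\eta<(\epsilon+\eta\delta/4)/\bar m$. In both cases the training error of $\operatorname{sgn}F$ is at most $\bar m\le\epsilon/\eta+\delta/2$.

This classifier has a circuit of size $O(M\nu^{-2})$, which does not depend on the sample size. By Fact 3, its true error exceeds its training error by at most $\delta/2$, except with probability $\delta/4$. □

## B Separating Polynomials

*Proof of Lemma 4.* Let $n=\lceil2\pi/\Delta\rceil$ and $q=\lceil\log_2(2nL/\zeta)\rceil$. Let $J$ be the probability density on $[-\pi/2,\pi/2]$ proportional to
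$$\left(\frac{\sin n\theta}{n\sin\theta}\right)^{2q}.$$
This expression is a polynomial of degree at most $nq$ in $\cos2\theta$. It is at most $4^{-q}$ for $\Delta/2\le|\theta|\le\pi/2$, and at least $(\sin1)^{2q}\ge2^{-q}$ for $|\theta|\le1/n$. Hence $J$ has mass at most $2n2^{-q}\le\zeta/L$ outside $[-\Delta/2,\Delta/2]$.

For $\theta\in\mathbb R^L$, let $\chi(\theta)=1$ if some $u\in U$ satisfies $\bigl||\sin\theta_\ell|-\sqrt{u_\ell}\bigr|\le\Delta/2$ for all $\ell$, and let $\chi(\theta)=0$ otherwise. Convolve $\chi$ with $J$ in each coordinate. The result is a trigonometric polynomial with values in $[0,1]$, even and $\pi$-periodic in each coordinate. It is therefore a polynomial $\Phi$ in the variables $p_\ell=\sin^2\theta_\ell$, of degree at most $nq$ in each.

With probability at least $1-\zeta$, the convolution shifts every coordinate by at most $\Delta/2$. Since $|\sin|$ is 1-Lipschitz, $\Phi\ge1-\zeta$ on $U$ and $\Phi\le\zeta$ on $W$.

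Finally, the cosine expansion of $\Phi$ has at most $(nq+1)^L$ coefficients, each of magnitude at most $2^L$. As a polynomial in $\sin^2\theta$, the function $\cos2j\theta$ has coefficients whose absolute values sum to at most $6^j$. The coefficient bound follows with $D=Lnq$. □
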